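# LOWER BOUNDS FOR RANDOMIZED SEMI-INFINITE PROGRAMMING WITH FEW CHANGES OF THE SAMPLING MEASURE

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-infinite programming, randomized algorithms, constraint sampling, oracle complexity, lower bounds.

## Abstract

We determine how much a randomized algorithm for semi-infinite programming can gain by changing the measure from which it samples constraints. The constraints are convex and 1-Lipschitz in the decision variable, with $L$-Lipschitz gradients ($1\le L\le\infty$). They are 1-Lipschitz in an index from $[0,1]^q$ and have a common solution in the unit ball. For $q\ge3$, in the worst case over all dimensions of the decision variable, reducing the largest violation to $\varepsilon$ with $k$ successive sampling measures takes

$$(k\varepsilon)^{-q}\min\{(k\varepsilon)^{-2},(L/\varepsilon)^{1/2}\}+\varepsilon^{-q}$$

evaluations of a constraint and its gradient, up to factors depending only on $q$. For $q=2$, the same holds up to a factor $\log^2(1/\varepsilon)$ in the last term. In particular, no fixed measure improves on the order achieved by a deterministic grid. The bounds extend to the minimization of a known convex Lipschitz objective under a known multiplier bound.

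## 1 Introduction

This paper is concerned with convex inequalities $g(x,y)\le0$ which a vector $x\in\mathbb R^p$ must satisfy for every value of a $q$-dimensional index $y$. Tadić, Meyn and Tempo [12] proposed solving such systems by the recursion

$$X_{n+1}=X_n-\gamma_{n+1}h'(g(X_n,Y_{n+1}))\nabla_xg(X_n,Y_{n+1}),\tag{1}$$

where $h$ is a penalty function and the $Y_n$ are independent samples from a fixed measure $\mu$. They stated convergence theorems for (1) and for a variant with an objective, and suggested that these methods are considerably cheaper than deterministic discretization. We ask how far such methods can be improved, first by any change in the update of $X_n$, and then by also allowing $\mu$ to be revised $k-1$ times.

The known upper bounds lie at the two extremes of this question. Wei, Haskell and Zhao [13] reach violation $\varepsilon$ with $O(\varepsilon^{-q-2}\log(1/\varepsilon))$ samples from a fixed measure. They also analyze a method which samples from a new Gibbs measure at every iteration, without counting the cost of constructing it, and they point out a trade-off between the two. On a grid, Nesterov's minimax method [11] uses $O(\varepsilon^{-q}(L/\varepsilon)^{1/2})$ evaluations. The adaptive methods of [1], [3] use $\varepsilon^{-q-2/3}+\varepsilon^{-2}$, up to logarithms. In Lipschitz bandit problems, Eldowa et al. [5] show that two-point feedback makes fine scales cheaper to explore when the measure changes at every step. A trade-off between samples and rounds of sampling is obtained in [7] for learning from finitely many distributions, which is a different information model.

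The closest lower bound is that of Carmon, Jambulapati, Jin and Sidford [3]: minimizing the maximum of $n$ convex Lipschitz functions requires $\Omega(n\varepsilon^{-2/3})$ evaluations. It does not restrict the sampling, and it does not carry over to constraints which are Lipschitz in the index.

Under the assumptions of Section 2, we find the whole dependence on $k$. For $q\ge3$, the dimension-free complexity is of exact order

$$(k\varepsilon)^{-q}\min\{(k\varepsilon)^{-2},(L/\varepsilon)^{1/2}\}+\varepsilon^{-q}.\tag{2}$$

Thus no choice of $\mu$, $h$, step sizes, averaging or acceleration in (1) improves on the order of a grid method. To lower the exponent of $1/\varepsilon$ at all, the number of revisions of $\mu$ must grow as a power of $1/\varepsilon$. The best possible order $\varepsilon^{-q}$ is reached when $k$ is of order $\min\{\varepsilon^{-2/(q+2)},(L/\varepsilon)^{1/(2q)}\}$, and not before.

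These results count evaluations only, and the lower bound uses a dimension $p$ which is polynomial in $1/\varepsilon$. For $q=2$, a factor $\log^2(1/\varepsilon)$ remains in the last term of the upper bound. The case $q=1$ is not treated.

Section 2 defines the problems and the class of algorithms. The lower bound is proved in Section 3, and a matching algorithm is given in Section 4. Section 5 deals with problems which have an objective.

## 2 Semi-Infinite Problems and Multistage Algorithms

Let $I=[0,1]^q$ and $g:\mathbb R^p\times I\to\mathbb R$, and let $B$ be the closed Euclidean unit ball of $\mathbb R^p$. We consider the system

$$g(x,y)\le0,\quad\forall y\in I,\tag{3}$$

whose solution set is denoted by $D$, and the optimization problem

$$\min f(x)\quad\text{subject to: }x\in B,\quad g(x,y)\le0,\ \forall y\in I.\tag{4}$$

The violation of $x$ is $V(x)=\max_{y\in I}g_+(x,y)$, where $g_+=\max\{g,0\}$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^p$ and $|\cdot|$ for the maximum norm on $\mathbb R^q$. For a given $L\in[1,\infty]$, the constraints are subject to the following assumptions:

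**A1** *For all $y\in I$, $g(\cdot,y)$ is convex and differentiable, and $\|\nabla_xg(\cdot,y)\|\le1$.*

**A2** *For all $y\in I$, $\nabla_xg(\cdot,y)$ is $L$-Lipschitz (no condition if $L=\infty$).*

**A3** *$|g(x,y)-g(x,y')|\le|y-y'|$ for all $x\in\mathbb R^p$ and $y,y'\in I$.*

**A4** *$D\cap B\ne\emptyset$.*

A *call* at $(x,y)$ returns $g(x,y)$ and $\nabla_xg(x,y)$. A *list* is an infinite sequence of points of $I$, with repetitions allowed. Finite lists are padded arbitrarily.

A *$k$-stage algorithm* chooses a list before its first call. Each call uses the next entry of the current list as $y$, together with any $x\in\mathbb R^p$. At most $k-1$ times, at moments of its own choosing, the algorithm may replace the list. All its decisions, including its output $\hat X\in\mathbb R^p$, are measurable functions of the previous answers and of a random seed independent of $g$.

**Remark** *An algorithm which samples from $k$ successive measures, each chosen in the light of earlier answers, is a $k$-stage algorithm. The algorithms of [12] have one stage (indices in $\mathbb R^q$ are accommodated by composing $g$ with the projection on $I$). So do methods which sweep repeatedly through a grid or a fixed random sample. The choice of the points $x$ is never restricted. Every evaluation is charged, including repeated evaluations of one constraint.*

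Let $N(\varepsilon,k)$ be the least $n$ with the following property: for every $p$, some $k$-stage algorithm making at most $n$ calls achieves $P(V(\hat X)\le\varepsilon)\ge2/3$ for every $g$ satisfying A1–A4. Put

$$H(\varepsilon,k)=\min\{(k\varepsilon)^{-2},(L/\varepsilon)^{1/2}\},\qquad\Gamma(\varepsilon,k)=(k\varepsilon)^{-q}H(\varepsilon,k).\tag{5}$$

The arguments of $H$ and $\Gamma$ are omitted when they are clear. Let $\lambda(\varepsilon)=1$ if $q\ge3$, and $\lambda(\varepsilon)=\log^2(e/\varepsilon)$ if $q=2$.

For $r\in(0,1]$, $G(r)$ is the set of centers of the $\lceil1/(2r)\rceil^q$ congruent cubes which partition $I$. It has at most $r^{-q}$ points, and every $y\in I$ is within distance $r$ of one of them. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $q$ and may change from line to line.

## 3 Lower Bounds for Systems of Infinitely Many Inequalities

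This section bounds from below the cost of solving (3) in $k$ stages.

**Theorem 1** *Let $q\ge2$, $L\in[1,\infty]$, $k\ge1$ and $\varepsilon\in(0,1/3]$. Then*

$$N(\varepsilon,k)\ge c\,\big(\Gamma(\varepsilon,k)+\varepsilon^{-q}\big).$$

*The bound remains true for the subclass in which $\max_yg(x,y)\ge0$ for all $x$.*

Several parts of the construction are known. Maxima of affine functions with hidden directions go back to [10] (see [14] for randomized algorithms), and their local smoothing is used in [6]. A chain whose links are hidden at random indices is used in [3]. Here each link is a block of many affine functions, separated by offsets proportional to the output of the preceding block. A call at distance $d$ from the hidden index can uncover a number of directions proportional to $1/d$. For $q\ge2$, calls with small $d$ are too rare for this to help.

Set

$$K=4k,\quad A=6K\varepsilon,\quad M=\Big\lfloor\frac H{5184K}\Big\rfloor,\quad T=KM,$$

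and suppose for the moment that $M\ge5K$. Let

$$s=A\sqrt T,\qquad\delta=\frac A{8M},\qquad\rho=\frac\delta{3s^2}.$$

Since $T\le H/5184$ and $M\ge5K$,

$$A\le s\le\tfrac13,\qquad6\delta<\varepsilon,\qquad\rho^{-1}=144\,\varepsilon T^2\le L.\tag{6}$$

Take orthonormal vectors $u_1,\dots,u_T\in\mathbb R^p$ and points $\theta_1,\dots,\theta_K\in I$. Define

$$\xi_\nu(x)=s\langle u_\nu,x\rangle,\qquad z_0(x)=A,\qquad z_j(x)=2\xi_{jM}(x)\quad(1\le j\le K).$$

*Block $j$* consists of the numbers $\nu=(j-1)M+i$ with $1\le i\le M$. For such $\nu$, let

$$\ell_\nu(x,y)=\Big(1-\frac i{2M}\Big)z_{j-1}(x)-\xi_\nu(x)-\varepsilon-|y-\theta_j|.$$

For $0\le r\le T$, let

$$\phi_r(x,y)=\max\Big\{0,\ 3s(\|x\|-1),\ \max_{1\le\nu\le r}\ell_\nu(x,y),\ \max_{0\le jM\le r}\big(z_j(x)-2A\big)\Big\},$$

$$g_r(x,y)=\min_{v\in\mathbb R^p}\Big\{\phi_r(v,y)+\frac{\|v-x\|^2}{2\rho}\Big\}.\tag{7}$$

The hard instance is $g=g_T$.

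Each $\phi_r$ is convex and $3s$-Lipschitz in $x$, and 1-Lipschitz in $y$. We use the standard properties of the Moreau envelope (7), see [2]. The minimizer $v$ is unique, and $g_r(\cdot,y)$ is convex and differentiable. Its gradient equals $(x-v)/\rho$, is a subgradient of $\phi_r(\cdot,y)$ at $v$, and is $\rho^{-1}$-Lipschitz in $x$. Together with the Lipschitz bound on $\phi_r$, this gives

$$\|v-x\|\le3s\rho=\delta/s,\qquad\phi_r-\tfrac32\delta\le g_r\le\phi_r.\tag{8}$$

By (6), $g$ satisfies A1 and A2. It inherits A3 and nonnegativity from $\phi_T$.

To check A4, let $x_*$ be the point in the span of the $u_\nu$ with $\xi_{(j-1)M+i}(x_*)=(1-i/(2M))A$. Then $\|x_*\|^2\le TA^2/s^2=1$ and $z_j(x_*)=A$ for all $j$. Hence $\phi_T(x_*,\cdot)=0$, and $x_*\in D\cap B$.

Say that $x$ is *$r$-blind* if $\|x\|\ge7$, or if $|\xi_\nu(x)|\le\delta$ for all $\nu>r$. Let

$$\chi(d)=1+\lfloor A/d\rfloor\quad(0<d<2A),\qquad\chi(d)=0\quad(d\ge2A),\qquad\chi(0)=\infty.$$

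**Lemma 1** *Let $(j-1)M\le r<jM$ with $1\le j\le K$. Let $x$ be $r$-blind, let $y\in I$, and put*

$$r'=\min\{jM,\ r+\chi(|y-\theta_j|)\}.\tag{9}$$

*Then $g$ and $g_{r'}$ have the same value and the same gradient in $x$ at $(x,y)$. Moreover, $V(x)>\varepsilon$.*

**Proof** By (8), the first assertion follows if $\phi_T(v,y)=\phi_{r'}(v,y)$ whenever $\|v-x\|\le\delta/s$. Fix such a $v$, and note that $\delta/s\le1$.

Suppose that $\|x\|\ge7$. Then $\|v\|\ge6$, so every term of $\phi_T$ which is affine in $v$ is at most

$$\sqrt5\,s\|v\|+s\le3s(\|v\|-1).$$

Hence $\phi_T(v,y)=\phi_{r'}(v,y)$. Also, $V(x)\ge18s-\frac32\delta>\varepsilon$.

Suppose now that $|\xi_\nu(x)|\le\delta$ for all $\nu>r$. Then $|\xi_\nu(v)|\le2\delta$ for $\nu>r$, and $|z_{j'}(v)|\le4\delta$ for $j'\ge j$. So the terms $z_{j'}(v)-2A$ with $j'\ge j$ are negative, and $\ell_\nu(v,y)\le6\delta-\varepsilon<0$ for $\nu>jM$.

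The only other terms of $\phi_T$ missing from $\phi_{r'}$ are the $\ell_\nu$ with $r'<\nu\le jM$. Fix such a $\nu$, and write $d=|y-\theta_j|$ and $z=z_{j-1}(v)$. Then $r'=r+\chi(d)$, $d>0$ and $\ell_\nu(v,y)<\max\{z,0\}-d$. There are three cases.

* If $z\le d$, then $\ell_\nu(v,y)<0$.
* If $z>d\ge2A$, then $\ell_\nu(v,y)<z_{j-1}(v)-2A$.
* If $z>d$ and $d<2A$, then $r+1\le r'$ and $\nu-r-1\ge\chi(d)>A/d$. Therefore
$$\ell_{r+1}(v,y)-\ell_\nu(v,y)\ge\frac{\nu-r-1}{2M}\,z-4\delta>\frac A{2M}-4\delta=0.$$

In each case, $\ell_\nu$ is dominated by a term of $\phi_{r'}$. This proves the first assertion.

Finally, $r<T$ implies $z_K(x)\le2\delta$. Since $\ell_{iM}(x,\theta_i)=\frac12(z_{i-1}(x)-z_i(x))-\varepsilon$,

$$\sum_{i=1}^K\ell_{iM}(x,\theta_i)=\tfrac12\big(A-z_K(x)\big)-K\varepsilon\ge2K\varepsilon-\delta.$$

Some summand is thus at least $2\varepsilon-\delta$, and (8) gives $V(x)\ge2\varepsilon-\frac52\delta>\varepsilon$. ■

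**Proof of Theorem 1** We choose the instance at random and bound the probability of success. By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $n$ calls.

*Step 1: the term $\varepsilon^{-q}$.* Let $p=1$. Take $\sigma\in\{-1,1\}$ and $\theta\in I$ independent and uniform. With $w(y)=\max\{0,1-|y-\theta|/(5\varepsilon)\}$, let

$$g(x,y)=\frac{5\varepsilon}2\Big[(1-w(y))\big(\sqrt{1+x^2}-\sqrt2\big)+w(y)\big(\sqrt{1+(x-\sigma)^2}-1\big)\Big].$$

A1 and A2 are immediate. The two functions of $x$ which are mixed differ by at most $\sqrt2$, which gives A3. Since $g(\sigma,\cdot)=0$, A4 holds. Moreover, $g(x,\theta)\ge0$ for all $x$, and $g(x,\theta)>\varepsilon$ if $\sigma x\le0$.

Consider the run in which the answers are computed with $w\equiv0$. It is independent of $(\sigma,\theta)$, so its output satisfies $\sigma\hat X>0$ with probability at most $1/2$. It coincides with the true run unless one of its indices is within $5\varepsilon$ of $\theta$, which has probability at most $n(10\varepsilon)^q$. Hence

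$$N(\varepsilon,k)>\tfrac1{10}(10\varepsilon)^{-q}.$$

If $M<5K$, then $H\le Ck^2$. As $q\ge2$, this gives $\Gamma\le C\varepsilon^{-q}$, and the theorem follows. From now on, let $M\ge5K$ and

$$n\le\frac T{64(4A)^q}.\tag{10}$$

Since $T\ge H/10368$, the right side is at least $c\Gamma$. It therefore suffices to show that the probability of success is at most $1/2$.

*Step 2: a simulated run.* Let $b=\lceil98(s/\delta)^2\log(8(n+1)T)\rceil$ and $p=bT$. Divide the coordinates into $T$ groups of size $b$. Let $u_\nu$ be supported on the $\nu$-th group, with independent symmetric entries $\pm b^{-1/2}$. Let the $\theta_j$ be uniform on $I$. All these variables are independent.

The simulated run keeps a counter, starting from $r_0=0$. When the algorithm makes its $t$-th call $(x_t,y_t)$, compute $r_t$ from $r_{t-1}$ and $y_t$ by (9), or put $r_t=T$ if $r_{t-1}=T$. Then answer according to $g_{r_t}$. Denote the output by $x_{n+1}$.

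The function $g_r$ does not involve $u_\nu$ for $\nu>r$, and (9) involves none of these vectors. So the event $\{r_{t-1}<\nu\}$, and the point $x_t$ on this event, are determined by the variables other than $u_\nu$. Hoeffding's inequality gives

$$P\big(r_{t-1}<\nu,\ \|x_t\|<7,\ |\xi_\nu(x_t)|>\delta\big)\le2\exp\Big(-\frac{b\delta^2}{98s^2}\Big)\le\frac1{4(n+1)T}.$$

With probability at least $3/4$, therefore, $x_t$ is $r_{t-1}$-blind for every $t\le n+1$. On this event, Lemma 1 and induction show that the simulated run is the true run, and that $V(x_{n+1})>\varepsilon$ unless $r_n=T$. It remains to prove that $P(r_n=T)\le1/4$ in the simulated run.

*Step 3: the counter moves slowly.* For every fixed $y\in I$,

$$E\,\chi(|y-\theta_j|)=\sum_{i\ge0}P\big(\chi(|y-\theta_j|)>i\big)\le(4A)^q+\sum_{i\ge1}\Big(\frac{2A}i\Big)^q\le2(4A)^q,\tag{11}$$

where we used $q\ge2$. Put $n_0=\lfloor M/(16(4A)^q)\rfloor$.

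The counter never jumps over a multiple of $M$. Let $\tau_j$ be the first $t\ge0$ with $r_t=(j-1)M$, or $\infty$ if there is none. If $\tau_j<n$, consider the list in force at call $\tau_j+1$, and let $y^{(1)},\dots,y^{(n_0)}$ be its entries starting with the one used in that call. Call block $j$ *lucky* if $\tau_j<n$ and

$$\sum_{i=1}^{n_0}\chi(|y^{(i)}-\theta_j|)\ge M.$$

Up to and including the answer to call $\tau_j$, the simulation does not use $\theta_j$. Hence the event $\{\tau_j<n\}$ and the points $y^{(i)}$ are independent of $\theta_j$. By (11) and Markov's inequality, each block is lucky with probability at most $1/8$. A second application of Markov's inequality shows that, with probability at least $3/4$, fewer than $K/2=2k$ blocks are lucky.

Suppose that this happens and that $r_n=T$. Block $j$ occupies the calls $\tau_j+1,\dots,\tau_{j+1}$. For at most $k-1$ blocks, the list is replaced between two of these calls. So more than $k$ of the $4k$ blocks are neither lucky nor interrupted by a replacement, and each of them occupies at least $n_0+1$ calls. Then

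$$n>\frac{kM}{16(4A)^q}=\frac T{64(4A)^q},$$

contrary to (10). Hence $P(r_n=T)\le1/4$. ■

**Remark** *The dimension $p$ used above is polynomial in $1/\varepsilon$. The instances have Lipschitz gradients even when $L=\infty$. With $h(t)=(\max\{0,t\})^2$, they satisfy the hypotheses on the constraints in the convergence theorems of [12].*

## 4 Matching Algorithms for Systems of Infinitely Many Inequalities

This section constructs a $k$-stage algorithm for (3) whose cost matches Theorem 1, exactly in order if $q\ge3$.

Most stages produce a point whose violation is $O(k\varepsilon)$ everywhere and small on average under the current measure. Reweighting then ensures that no index is badly violated in many stages, so that averaging divides the violation by $k$.

The inner iteration is an accelerated level method of the type introduced by Lan [9], with random cuts added. Multiplicative reweighting of constraints is classical [4], and large multipliers are used in [7] to save rounds. Using coarse grids often and fine grids rarely is the multilevel principle of [8]. Here convexity allows it to be applied deterministically, at averaged points.

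Let $Q\subseteq B$ be a closed convex set, and let $\omega\in(0,1]$ be a failure probability. The algorithm is first described under a normalization which is removed later:

**B1** *$q\ge2$, $\varepsilon\le e^{-4}$, $k$ is a power of two, and $W:=k\varepsilon\le1$.*

Let $\beta=\frac14\log(1/\varepsilon)\ge1$. Let $\eta=1$ if $q\ge3$, and $\eta=1/\beta$ if $q=2$. Discarding the notation of Section 3, put

$$M=\Big\lceil\frac{32H}k\Big\rceil,\qquad n_1=\frac{10e^{\beta\eta}}{\omega\varepsilon^2}\Big(1+\frac{e^\beta}k\Big),\qquad m=\Big\lceil\frac{n_1}{kM}\Big\rceil.$$

*The center.* The algorithm maintains a closed convex set $F$, initially $Q$. After each call $(x,y)$, it intersects $F$ with

$$\{z:\ g(x,y)+\langle\nabla_xg(x,y),z-x\rangle\le0\}.$$

By convexity, $F$ always contains $D\cap Q$. If $F$ is ever empty, the algorithm stops and reports that $D\cap Q=\emptyset$. Otherwise, the point $Z$ of least norm in $F$ is called the *center*.

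Any later center $Z'$ belongs to the present $F$, so $\langle Z,Z'-Z\rangle\ge0$. Equivalently,

$$\|Z'-Z\|^2\le\|Z'\|^2-\|Z\|^2.\tag{12}$$

If $Z'$ is the center just after a call at $(Z,y)$, the new cut and A1 give

$$g_+(Z,y)\le\|Z'-Z\|.\tag{13}$$

*Stage $j$.* This stage uses a probability measure $\mu_j$ on $G(\varepsilon)$, defined below. Let $x_0$ be the current center. For $t=1,\dots,M$, with $\alpha_t=2/(t+1)$, do the following.

1. Let $\zeta_t$ be the current center and $v_t=(1-\alpha_t)x_{t-1}+\alpha_t\zeta_t$. Make a call at $(v_t,y)$ for every $y\in G(W)$.
2. Make $m$ calls $(Z,Y)$, each at the center $Z$ of that moment and with a fresh sample $Y$ from $\mu_j$. Let $z_t$ be the average of these $m$ points $Z$.
3. Put $x_t=(1-\alpha_t)x_{t-1}+\alpha_tz_t$.

The result of the stage is $X_j=x_M$. The stage is *accepted* if $\sum_{t=1}^M\|z_t-\zeta_t\|^2\le2/k$.

*The measures.* For $J\subseteq\{1,\dots,k\}$, let $n_J$ be the number of accepted stages in $J$. Let $X_J$ be the average of their results, or $0$ if there are none, and put

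$$s_J(y)=n_J\,g_+(X_J,y).$$

The binary expansion of $j$ partitions $\{1,\dots,j\}$ into consecutive intervals whose lengths are strictly decreasing powers of two. Denote this partition by $\mathcal D_j$ and its last interval by $J_j$. Every member of $\mathcal D_j$ equals $J_i$ for some $i\le j$.

At the end of stage $j<k$, with $J=J_j$, the algorithm makes a call at $(X_J,y)$ for every $y\in G(r_J)$, where

$$r_J=\tfrac14\eta\varepsilon\,(k/|J|)^{2/3}\le1.$$

It then knows $\tilde s_J(y)$, defined as the value of $s_J$ at a point of $G(r_J)$ nearest to $y$. Put

$$S_j=\sum_{J\in\mathcal D_j}s_J\quad(j\le k),\qquad\tilde S_j=\sum_{J\in\mathcal D_j}\tilde s_J\quad(j<k),$$

with $S_0=\tilde S_0=0$. The sampling measures are

$$\mu_j(y)\propto\exp\Big(\frac{\beta\tilde S_{j-1}(y)}{2W}\Big),\qquad y\in G(\varepsilon).\tag{14}$$

The output is $\hat X=X_{\{1,\dots,k\}}$. All indices used in a stage can be generated when the stage begins, so this is a $k$-stage algorithm.

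**Lemma 2** *Let A1–A4 and B1 hold. In every run in which $F$ stays nonempty, more than $k/2$ stages are accepted, and $V(X_j)\le2W$ for each accepted stage $j$.*

**Proof** Write $d_t=\|z_t-\zeta_t\|$. By (12) and convexity, $d_t^2$ is at most the increase of $\|Z\|^2$ during iteration $t$. The sum of the $d_t^2$ over all stages is therefore at most 1. Hence fewer than $k/2$ stages are rejected.

Consider an accepted stage and a point $y\in G(W)$. Let $\ell$ be the linearization of $g(\cdot,y)$ at $v_t$. The centers used in item 2 satisfy the cuts of item 1, so $\ell(z_t)\le0$. By convexity, $\ell(x_{t-1})\le g(x_{t-1},y)$. Since $\|x_t-v_t\|=\alpha_td_t$, A1 and A2 give

$$g(x_t,y)\le(1-\alpha_t)g(x_{t-1},y)+\min\{\tfrac12L\alpha_t^2d_t^2,\ 2\alpha_td_t\}.$$

Here and below, the first entry of the minimum is omitted if $L=\infty$. Multiply by $t(t+1)$ and sum over $t$. Using acceptance and the Cauchy–Schwarz inequality, we get

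$$M(M+1)\,g(X_j,y)\le\min\Big\{2L\sum_td_t^2,\ 4\sum_ttd_t\Big\}\le\min\Big\{\frac{4L}k,\ \Big(\frac{32M^3}k\Big)^{1/2}\Big\}.$$

Since $kM\ge32H$, it follows from (5) that

$$g(X_j,y)\le\min\Big\{\frac{4Lk}{(kM)^2},\ \Big(\frac{32}{kM}\Big)^{1/2}\Big\}\le W.$$

By A3, $V(X_j)\le2W$. ■

**Lemma 3** *Let A1–A4 and B1 hold. The probability that the algorithm returns a point with $V(\hat X)>(16q+5)\varepsilon$ is at most $\omega$.*

**Proof** Write $\langle\mu,a\rangle=\sum_y\mu(y)a(y)$. Let $U$ be the sum of $\langle\mu_j,g_+(Z,\cdot)^2\rangle$ over all calls made in item 2, in all stages.

By (12) and (13), the sum of $g_+(Z,Y)^2$ over those of these calls which leave $F$ nonempty is at most 1. At most one further call occurs, and it contributes at most 4, because $g\le2$ on $B\times I$ by A1 and A4. Given the earlier calls, each $Y$ has law $\mu_j$. Hence $EU\le5$, and $P(U>5/\omega)\le\omega$. From now on, consider a run in which $F$ stays nonempty and $U\le5/\omega$.

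Let $a_j=s_{\{j\}}$. This function is $g_+(X_j,\cdot)$ if stage $j$ is accepted, and zero otherwise. By Lemma 2, $0\le a_j\le2W$. The recursion for $x_t$ gives

$$X_j=\sum_{t=1}^M\frac{2t}{M(M+1)}\,z_t.$$

So $X_j$ is a convex combination of the $Mm$ centers used in item 2, with weights at most $2/(Mm)$. By Jensen's inequality,

$$\sum_{j=1}^k\langle\mu_j,a_j^2\rangle\le\frac{2U}{Mm}\le\frac{10k}{\omega n_1}.\tag{15}$$

Let $w_j$ be defined as in (14), with $S_{j-1}$ in place of $\tilde S_{j-1}$. By A3,

$$|s_J-\tilde s_J|\le|J|r_J=\tfrac14\eta W(|J|/k)^{1/3}.$$

The intervals in $\mathcal D_{j-1}$ have distinct lengths of the form $k2^{-l}$ with $l\ge1$, and $\sum_{l\ge1}2^{-l/3}<4$. Hence $|S_{j-1}-\tilde S_{j-1}|\le\eta W$, and so $w_j\le e^{\beta\eta}\mu_j$. Now (15) and the definition of $n_1$ yield

$$\sum_{j=1}^k\langle w_j,a_j^2\rangle\le\min\{k\varepsilon^2,\ e^{-\beta}W^2\},\qquad\sum_{j=1}^k\langle w_j,a_j\rangle\le W,\tag{16}$$

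where the second bound follows from the first by the Cauchy–Schwarz inequality.

The partition $\mathcal D_j$ arises from $\mathcal D_{j-1}$ by merging $\{j\}$ with zero or more of its members. By convexity of $g_+(\cdot,y)$, we have $s_{J\cup J'}\le s_J+s_{J'}$ for disjoint $J,J'$. Therefore $S_j\le S_{j-1}+a_j$.

Put $\Phi_j=\sum_{y\in G(\varepsilon)}\exp(\beta S_j(y)/(2W))$. Since $e^{\beta u}\le1+\beta u+e^\beta u^2$ for $u\in[0,1]$,

$$\log\frac{\Phi_j}{\Phi_{j-1}}\le\frac\beta{2W}\langle w_j,a_j\rangle+\frac{e^\beta}{4W^2}\langle w_j,a_j^2\rangle.$$

As $\Phi_0\le\varepsilon^{-q}=e^{4q\beta}$, summing and using (16) gives

$$\log\Phi_k\le4q\beta+\tfrac12\beta+\tfrac14\le(4q+1)\beta.$$

Thus $S_k\le2(4q+1)W$ on $G(\varepsilon)$. The partition $\mathcal D_k$ has a single member, so Lemma 2 gives $S_k\ge\frac k2\,g_+(\hat X,\cdot)$. Hence $g_+(\hat X,\cdot)\le(16q+4)\varepsilon$ on $G(\varepsilon)$, and A3 completes the proof. ■

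**Theorem 2** *Let $q\ge2$, $L\in[1,\infty]$, $k\ge1$ and $\varepsilon,\omega\in(0,1]$, and let $Q\subseteq B$ be closed and convex. There is a $k$-stage algorithm which makes at most*

$$C\omega^{-1}\big(\Gamma(\varepsilon,k)+\varepsilon^{-q}\lambda(\varepsilon)\big)\tag{17}$$

*calls and, whenever A1–A4 hold, either reports correctly that $D\cap Q=\emptyset$ or returns a point $\hat X\in Q$. The probability that it returns a point with $V(\hat X)>\varepsilon$ is at most $\omega$. If $k=1$, its list does not depend on $Q$.*

**Proof** We first count the calls under B1. Item 1 uses at most

$$kMW^{-q}\le32\Gamma+kW^{-q}\le32\Gamma+\varepsilon^{-q}$$

calls in total.

There are at most $2^l$ intervals $J_j$ of length $k2^{-l}$. As $q\ge2$, the calls at the ends of the stages number at most

$$\sum_{l\ge1}2^l\Big(\frac4{\eta\varepsilon}\Big)^q2^{-2lq/3}\le4\Big(\frac4{\eta\varepsilon}\Big)^q\le C\varepsilon^{-q}\lambda(\varepsilon).$$

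Item 2 uses $kMm\le kM+n_1$ calls, and $kM\le kMW^{-q}$ has already been bounded. If $q\ge3$, then $\omega n_1\le20\varepsilon^{-5/2}\le20\varepsilon^{-q}$. If $q=2$, then $\omega n_1=10e\,\varepsilon^{-2}(1+e^\beta/k)$, which is at most $20e\,\varepsilon^{-2}$ when $k\ge e^\beta$. When $q=2$ and $k<e^\beta=\varepsilon^{-1/4}$, we have $H\ge\varepsilon^{-1/2}\ge ke^\beta$, and so $\varepsilon^{-2}e^\beta/k\le\Gamma$. This proves (17) under B1.

For general $\varepsilon$ and $k$, run the algorithm with $\varepsilon'=\varepsilon/(28q)$ and with the largest power of two $k'\le\min\{k,1/\varepsilon'\}$. These parameters satisfy B1, and Lemma 3 gives the required accuracy. The output lies in $Q$, being a convex combination of centers. If $k\le1/\varepsilon'$, then $\Gamma(\varepsilon',k')\le C\Gamma(\varepsilon,k)$. Otherwise $k'\varepsilon'>1/2$, and $\Gamma(\varepsilon',k')\le2^{q+2}$. In both cases, (17) follows.

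Finally, $\mu_1$ is uniform on its grid, which gives the last assertion. ■

Taking $Q=B$ and $\omega=1/3$, and combining Theorems 1 and 2, we obtain the main result.

**Corollary 1** *Let $q\ge2$, $L\in[1,\infty]$, $k\ge1$ and $\varepsilon\in(0,1/3]$. Then*

$$c\big(\Gamma(\varepsilon,k)+\varepsilon^{-q}\big)\le N(\varepsilon,k)\le C\big(\Gamma(\varepsilon,k)+\varepsilon^{-q}\lambda(\varepsilon)\big).$$

*In particular, $N(\varepsilon,k)$ has the exact order (2) if $q\ge3$.*

**Corollary 2** *Let $q\ge2$, $L\in[1,\infty]$ and $\varepsilon\in(0,1/3]$. Then $N(\varepsilon,1)$ has the exact order $\varepsilon^{-q}\min\{\varepsilon^{-2},(L/\varepsilon)^{1/2}\}$. This order is attained by a deterministic algorithm on a fixed grid.*

**Proof** The lower bound is Theorem 1. The proof of Lemma 2 holds for any $m\ge1$ and any indices in item 2. Take $Q=B$ and $k=m=1$, use a fixed point of $G(W)$ in item 2, and replace $\varepsilon$ by $\varepsilon/(28q)$. The resulting algorithm is deterministic, achieves $V(X_1)\le\varepsilon$, and makes at most $C\Gamma(\varepsilon,1)$ calls. ■

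**Corollary 3** *Let $q\ge3$ and $L\in[1,\infty]$. As $\varepsilon\to0$, we have $N(\varepsilon,k(\varepsilon))=O(\varepsilon^{-q})$ if and only if*

$$k(\varepsilon)=\Omega\big(\min\{\varepsilon^{-2/(q+2)},\ (L/\varepsilon)^{1/(2q)}\}\big).$$

**Proof** This follows from Corollary 1 and the identity

$$\varepsilon^q\,\Gamma(\varepsilon,k)=\min\Big\{\Big(\frac{\varepsilon^{-2/(q+2)}}k\Big)^{q+2},\ \Big(\frac{(L/\varepsilon)^{1/(2q)}}k\Big)^q\Big\}.\qquad■$$

**Remark** *For $L=\infty$ and $q\ge3$, Corollary 1 says that the best accuracy attainable with $n$ calls and $k$ sampling measures is of order $k^{-1}n^{-1/(q+2)}+n^{-1/q}$. Until the second term takes over, $k$ measures divide the error of a fixed measure by a factor of order $k$, and by no more.*

## 5 Bounds for Semi-Infinite Optimization Problems

This section shows that (4) obeys the same bounds as (3). The objective $f$ is known to the algorithm, but the optimal value $f_*$ is not. For a given $\Lambda\ge2$, two further assumptions are made:

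**C1** *$f$ is convex and 1-Lipschitz on $B$.*

**C2** *$f(x)+\Lambda V(x)\ge f_*$ for all $x\in B$.*

C2 is a bound on the Lagrange multiplier. Under A1 and C1, it holds if some $x_0\in B$ satisfies $g(x_0,y)\le-2/\Lambda$ for all $y$. Indeed, moving from $x$ a fraction $V(x)/(V(x)+2/\Lambda)$ of the way to $x_0$ gives a feasible point and increases $f$ by at most $\Lambda V(x)$.

Define $N_\Lambda(\varepsilon,k)$ in the same way as $N(\varepsilon,k)$, for the problems satisfying A1–A4, C1 and C2. Success now means that $\hat X\in B$, $f(\hat X)\le f_*+\varepsilon$ and $V(\hat X)\le\varepsilon$.

**Theorem 3** *Let $q\ge2$, $L\in[1,\infty]$, $\Lambda\ge2$, $k\ge1$ and $\varepsilon\in(0,1/9]$. Then*

$$c\big(\Gamma(\varepsilon,k)+\varepsilon^{-q}\big)\le N_\Lambda(\varepsilon,k)\le C_\Lambda\big(\Gamma(\varepsilon,k)+\varepsilon^{-q}\lambda(\varepsilon)\big),$$

*where $C_\Lambda$ depends only on $q$ and $\Lambda$. The lower bound holds already for linear objectives.*

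**Proof** Let $g$ satisfy A1–A4 and $\max_yg(\cdot,y)\ge0$. On the unit ball of $\mathbb R^{p+1}$, consider the minimization of $f(x,t)=t$ subject to

$$\tfrac12\big(g(x,y)-t\big)\le0,\quad\forall y\in I.$$

This problem satisfies A1–A4 and C1, and its optimal value is 0. It satisfies C2 because

$$t+\max\{0,\ \max_yg(x,y)-t\}\ge\max_yg(x,y)\ge0.$$

Each of its calls can be answered by one call to $g$ at the same index. A successful output $(x,t)$ satisfies $\max_yg(x,y)\le3\varepsilon$. Theorem 1, applied with accuracy $3\varepsilon$, gives the lower bound.

For the upper bound, we search for $f_*$. Let $\Delta_i=2(3/4)^i$, and let $n$ be the least integer with $\Delta_n\le\varepsilon$. For $0\le i\le n$, put

$$b_i=(3/4)^{(n-i)/2},\qquad\varepsilon_i=\frac{\Delta_i}{4\Lambda},\qquad k_i=\max\{1,\lfloor kb_i/8\rfloor\},\qquad\omega_i=\frac{b_i}{24}.$$

Run $i$ is the algorithm of Theorem 2 with parameters $\varepsilon_i,k_i,\omega_i$. Since $\sum_ib_i<8$, with probability at least $2/3$ no run returns a point whose violation exceeds its accuracy. We prove correctness on this event.

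We maintain $f_*\in[l_i,l_i+\Delta_i]$, starting from $l_0=f(0)-1$. For $i<n$, run $i$ uses

$$Q=\{x\in B:\ f(x)\le l_i+\Delta_i/2\}.$$

If it reports that $D\cap Q=\emptyset$, then $f_*>l_i+\Delta_i/2$, and we put $l_{i+1}=l_i+\Delta_i/4$. If it returns a point, then C2 gives $f_*\le l_i+3\Delta_i/4$, and we put $l_{i+1}=l_i$.

Run $n$ uses $Q=\{x\in B:f(x)\le l_n+\Delta_n\}$. This set meets $D$, so the run returns a point. That point satisfies $f(\hat X)\le f_*+\varepsilon$ and $V(\hat X)\le\varepsilon$.

Next we count the stages. The runs with $kb_i<8$ come first, and each has one stage. Their lists do not depend on $Q$. They can therefore be generated in advance and joined into a single list, with dummy calls if a run stops early. The other runs use at most $\sum_ikb_i/8<k$ stages. The total is at most $k$.

Finally we count the calls. We have $\varepsilon_i=\varepsilon_n/b_i^2$ and $k_i\ge kb_i/16$, so $k_i\varepsilon_i\ge k\varepsilon_n/(16b_i)$. Hence $\Gamma(\varepsilon_i,k_i)\le Cb_i^q\,\Gamma(\varepsilon_n,k)$. By (17), run $i$ makes at most

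$$Cb_i^{q-1}\big(\Gamma(\varepsilon_n,k)+\varepsilon_n^{-q}\lambda(\varepsilon_n)\big)$$

calls. Since $q\ge2$ and $\varepsilon_n\ge3\varepsilon/(16\Lambda)$, summing over $i$ completes the proof. ■
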